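# The Schrödinger problem at infinity: a least action formula for the potentials and the case of Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the behaviour at infinity of Schrödinger and Brenier potentials for marginals with unbounded support. To leading order they agree with the unique solution of a max-plus Schrödinger system, built from the tails of the marginals. The result covers all positive log-concave densities, all Gaussian mixtures, and non-convex homogeneous tails of any degree. In the log-concave case the solution is the value of an explicit least action problem in which the noise $\varepsilon$ is the time step. We then characterize, in terms of means and covariances, the pairs of Gaussian mixtures whose Schrödinger potentials have bounded Hessians. The condition does not depend on $\varepsilon$ and, in dimension at least two, it fails on an open set of mixtures.

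## 1 Introduction

The *Schrödinger problem* asks for the most probable way in which Brownian particles with diffusivity $\varepsilon>0$ pass from a distribution $\mu_0$ to a distribution $\mu_1$ on $\mathbb R^n$; see [Léo14]. The optimal plan has the form

$$\boxed{\gamma^\varepsilon=e^{(x\cdot y-\Phi_0(x)-\Phi_1(y))/\varepsilon}\,\mu_0\otimes\mu_1}$$

for two convex potentials $\Phi_0,\Phi_1$. Their counterparts at $\varepsilon=0$ are the Brenier potentials of quadratic optimal transport. The potentials also determine the optimal drift $\nabla\psi_t^\varepsilon$ in the Benamou–Brenier formulation, where a kinetic energy is minimized under a Fokker–Planck constraint.

On an unbounded support, a PDE treatment of this formulation requires control of the potentials at infinity. Garatti, Nenna, Rota Nodari and Tamanini [GNRT26] work with $\mu_i=e^{-V_i}\mathcal L^n$ and

$$C^{-1}\,\mathrm{Id}\le D^2V_i\le C\,\mathrm{Id},\tag{1.1}$$

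and use the fact that the potentials inherit Hessian bounds. They point to sub-Gaussian measures and Gaussian mixtures as the models of interest, and they observe that the Schrödinger factors may grow even when the marginals decay. This leaves two questions. How do the tails of the marginals determine the potentials? Do the Hessian bounds survive for Gaussian mixtures, which need not satisfy (1.1)?

The available results are mostly bounds. Hessian estimates go back to Caffarelli [Caf00] for $\varepsilon=0$. For $\varepsilon>0$, see [CP23], [CCGT24] and, under weaker convexity assumptions, [Con24] and [GS25]. Growth estimates are proved in [CF21] and [Fat24] for Brenier maps, and in [MNW19] for entropic potentials with sub-Gaussian marginals. These works do not identify the leading term. De Valk and Segers [dVS18] do identify it for $\varepsilon=0$ and regularly varying, hence heavy, tails, where the limit is again a transport problem between measures. For light tails there is no such limit, because only a rate function survives the rescaling. The large deviations of [BGN22] concern the different regime $\varepsilon\to0$, and the study of mixtures in [Mix26] concerns the optimality of lifted bridges. To our knowledge, the leading term was not known even under (1.1).

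We answer the first question for a wide class of light tails. For log-concave marginals the answer is explicit.

**Theorem 1.1 (Simplified version of Theorem 3.5).** *Let $\mu_i=e^{-V_i}\mathcal L^n$, where $V_i:\mathbb R^n\to\mathbb R$ is convex with unique minimum point $0$, and put $W_i=V_i-V_i(0)$. Define*

$$\boxed{\begin{aligned}U^\varepsilon(x)&=\min_{x_0=x}\ \varepsilon\sum_{k\ge1}\Big[W_0(x_k)+W_1^*\Big(\frac{x_{k-1}-x_k}{\varepsilon}\Big)\Big]\qquad(\varepsilon>0),\\ U^0(x)&=\min_{\omega(0)=x}\int_0^\infty\big[W_0(\omega)+W_1^*(-\dot\omega)\big]\,\mathrm dt .\end{aligned}}\tag{1.2}$$

*Then, for every $\varepsilon\ge0$ and $\lambda>1$, there is $C$ such that $U^\varepsilon(x/\lambda)-C\le\Phi_0(x)\le U^\varepsilon(\lambda x)+C$ for all $x$. Under (1.1), $\Phi_0(x)=U^\varepsilon(x)+O(\log|x|)$.*

For example, the Brenier potential from such a measure to the standard Gaussian behaves like the distance from the origin in the Agmon metric $2W_0(x)|\mathrm dx|^2$. Without convexity, (1.2) is replaced by a max-plus system. That system also shows that Gaussian tails are critical: for heavier tails the noise is invisible at infinity, and for lighter tails the first marginal is invisible (Corollary 3.6).

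The answer to the second question is negative in general, and we find exactly when it is positive.

**Theorem 1.2 (Simplified version of Theorem 3.9).** *Let $\varepsilon>0$ and let $\mu_0,\mu_1$ be finite mixtures of centred Gaussians. The forward and backward drifts are both globally Lipschitz if and only if, in each mixture, one covariance matrix is larger than or equal to all the others.*

Our main tool is a comparison principle at infinity, Proposition 4.3. If a potential exceeds its max-plus model at a distant point, the marginal constraints produce almost the same excess at a point where the tail function is smaller. The losses are summable, so the excess can be carried back to a compact set. Replacing integrals by maxima is the standard device of idempotent analysis [KM97], and monotone iteration for the Schrödinger system is due to Fortet [For40]. Convex control problems such as (1.2) are classical; see [Goe05].

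**Outline of the contents.** Section 2 fixes the notation and introduces max-plus pairs. Section 3 gives examples, the assumptions and the results. Section 4 contains the technical lemmas, followed by the proofs.

## 2 Preliminaries and setting

We write $F^*$ for the Legendre transform and

$$\delta_h^2F(x)=F(x+h)+F(x-h)-2F(x).$$

The constants $c,C>0$ may depend on $n$, $\varepsilon$ and the marginals.

**The convex potentials.** Let $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^n)$. For $\varepsilon>0$ there are proper, lower semicontinuous convex functions $\Phi_i$, finite $\mu_i$-a.e., such that

$$\Phi_0(x)=\varepsilon\log\int e^{(x\cdot y-\Phi_1(y))/\varepsilon}\,\mathrm d\mu_1(y),\qquad \Phi_1(y)=\varepsilon\log\int e^{(x\cdot y-\Phi_0(x))/\varepsilon}\,\mathrm d\mu_0(x);\tag{2.1}$$

see [Nut22]. The measure $\gamma^\varepsilon$ of the Introduction then has marginals $\mu_0,\mu_1$. For $\varepsilon=0$, we let $\gamma^0$ be an optimal plan for the quadratic cost. We take conjugate convex functions $\Phi_0,\Phi_1$ such that $\gamma^0$ is concentrated on $\{\Phi_0(x)+\Phi_1(y)=x\cdot y\}$ [Bre91].

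In both cases $\Phi_i$ has an affine minorant. By convexity, it is finite everywhere if $\mu_i$ has a positive density outside a compact set.

**The dynamic potentials.** Let $\varepsilon>0$ and $\mu_i=e^{-V_i}\mathcal L^n$. Up to additive constants, the potential $\psi_t=\varepsilon\log g_t^\varepsilon$ of [GNRT26] is $\psi_1=|\cdot|^2/2-\Phi_1-\varepsilon V_1$ at the final time. For $t\in[0,1[$ and $\theta=t/(1-t)$ it is

$$\psi_t(x)=\Lambda_\theta\Big(\frac{x}{1-t}\Big)-\frac{|x|^2}{2(1-t)},\qquad \Lambda_\theta(z)=\varepsilon\log\int e^{(z\cdot y-\theta|y|^2/2-\Phi_1(y))/\varepsilon}\,\mathrm d\mu_1(y).\tag{2.2}$$

The function $\Lambda_\theta$ is convex and $\Lambda_0=\Phi_0$. The backward potential $\varphi_t$ is obtained by exchanging the marginals and replacing $t$ with $1-t$. The entropic interpolation satisfies $\varepsilon\nabla\log\varrho_t=\nabla\varphi_t+\nabla\psi_t$.

**Max-plus pairs.** A *tail function* is a continuous $W:\mathbb R^n\to[0,\infty[$, positive away from $0$, such that for some $a>0$

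$$W(\lambda x)\ge\lambda^aW(x)\qquad\text{for all }x\in\mathbb R^n,\ \lambda\ge1.\tag{2.3}$$

In particular $W(0)=0$, and $W(x)\ge c|x|^a$ for $|x|\ge1$. When we consider two tail functions, we use a common exponent $a$.

**Definition 2.1 (max-plus pair).** Let $W_0,W_1$ be tail functions and $\varepsilon\ge0$. Two convex functions $U_0,U_1:\mathbb R^n\to[0,\infty[$ vanishing at $0$ form a *max-plus pair* if:

1. $x\cdot y\le U_0(x)+U_1(y)+\varepsilon\min\{W_0(x),W_1(y)\}$ for all $x,y$;
2. for every $x$, equality holds at some $y$ with $W_1(y)\le W_0(x)$;
3. for every $y$, equality holds at some $x$ with $W_0(x)\le W_1(y)$.

**Remark 2.2.** A max-plus pair satisfies

$$U_0=(U_1+\varepsilon W_1)^*,\qquad U_1=(U_0+\varepsilon W_0)^*,\tag{2.4}$$

which is (2.1) with maxima in place of integrals. For $\varepsilon>0$, conditions 1–3 are equivalent to (2.4) with attained suprema. For $\varepsilon=0$, the system (2.4) forgets the marginals, but conditions 2 and 3 do not.

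Note also that, for $\lambda>0$, $(U_0(\lambda\,\cdot),U_1(\cdot/\lambda))$ is a max-plus pair for $(W_0(\lambda\,\cdot),W_1(\cdot/\lambda))$ with the same $\varepsilon$. ◆

## 3 The tails of the marginals and the main results

We start with two cases in which a max-plus pair can be written down.

**Example 3.1.** For $W_i=|\cdot|^2/(2s_i)$ and $\varepsilon\ge0$, substitution shows that

$$U_i(x)=\frac{\sqrt{s_0s_1+\varepsilon^2/4}-\varepsilon/2}{2s_i}\,|x|^2$$

is a max-plus pair. Up to constants, these are the exact potentials between the corresponding Gaussians. ◆

**Example 3.2.** Let $n=2$, $\varepsilon=0$, $W_0=|x|^2/2$ and

$$W_1(y)=\tfrac12\min\{y_1^2/4+y_2^2,\ y_1^2+y_2^2/4\}.$$

These are the tails of the standard Gaussian and of a mixture with covariances $\operatorname{diag}(4,1)$ and $\operatorname{diag}(1,4)$. Put

$$U_0(x)=\tfrac12\max\{2x_1^2+x_2^2,\ x_1^2+2x_2^2\}.$$

Off the diagonals, $W_1(\nabla U_0)=W_0$. At $x=(s,s)$ the subdifferential is the segment from $(2s,s)$ to $(s,2s)$. On this segment $W_1\ge W_0(x)$, with equality at the ends. The other diagonal is symmetric. Hence $(U_0,U_0^*)$ is a max-plus pair, and $U_0$ is not differentiable. ◆

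The second example shows that the assumptions should require neither convexity nor smoothness of the tails.

**Assumptions 3.3.** We have $\mu_i=e^{-V_i}\mathcal L^n$ with $V_i$ locally bounded. There are tail functions $W_i$ such that $V_i(x)/W_i(x)\to1$ as $|x|\to\infty$ and, for every $\lambda>1$,

$$\sup_{B(x,1)}W_i\le W_i(\lambda x)\qquad\text{for all sufficiently large }|x|.\tag{3.1}$$

**Remark 3.4.** Every continuous $W$ that is positively homogeneous of positive degree and positive away from $0$ satisfies (2.3) and (3.1). This covers a Gaussian mixture with covariances $\Sigma_j$, for which $W(x)=\frac12\min_jx\cdot\Sigma_j^{-1}x$.

Every positive log-concave density $e^{-V}$ is covered too. Take $W=\max\{V-V(0),c|\cdot|\}$ with $c$ small. This function is convex and equals $V-V(0)$ outside a compact set. Convexity gives (2.3) with $a=1$. It also gives $W(x+h)\le W(\lambda x)/\lambda+C_\lambda$ for $|h|\le1$, which implies (3.1). ◆

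**Theorem 3.5 (The potentials at infinity).** *Under Assumptions 3.3, for every $\varepsilon\ge0$ there is a unique max-plus pair $(U_0^\varepsilon,U_1^\varepsilon)$, and the following hold.*

*(a) For every $\lambda>1$ there is $C_\lambda$ such that*

$$U_i^\varepsilon(x/\lambda)-C_\lambda\le\Phi_i(x)\le U_i^\varepsilon(\lambda x)+C_\lambda\qquad\text{for all }x\in\mathbb R^n,\ i=0,1.$$

*(b) If $W_0,W_1$ are convex, then $U_0^\varepsilon$ is given by (1.2), the curves being locally absolutely continuous.*

*(c) If (1.1) holds, $V_i$ is minimal at $0$ and $W_i=V_i-V_i(0)$, then for all $x$ and all $p\in\partial U_0^\varepsilon(x)$*

$$|\Phi_0(x)-U_0^\varepsilon(x)|+|\nabla\Phi_0(x)-p|^2\le C\log(2+|x|).$$

The proof is given in Section 4.2. Homogeneous tails lead to three regimes.

**Corollary 3.6.** *Under Assumptions 3.3, let $W_0,W_1$ be homogeneous of degrees $\alpha,\beta>0$, and put $p=1+\alpha/\beta$. The following limits hold locally uniformly as $\lambda\to\infty$.*

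*(a) If $\varepsilon=0$ or $\frac1\alpha+\frac1\beta>1$, then $\lambda^{-p}\Phi_0(\lambda x)\to U_0^0(x)$.*

*(b) If $\frac1\alpha+\frac1\beta=1$, then $\lambda^{-p}\Phi_0(\lambda x)\to U_0^\varepsilon(x)$.*

*(c) If $\varepsilon>0$ and $\frac1\alpha+\frac1\beta<1$, then $\lambda^{-\beta/(\beta-1)}\Phi_0(\lambda x)\to(\varepsilon W_1)^*(x)$.*

*(d) If $\varepsilon>0$, $\alpha=\beta=2$ and $t\in[0,1[$, then*

$$\frac{\psi_t(\lambda x)}{\lambda^2}\to\max_y\Big\{\frac{|y|^2}2-U_1^\varepsilon(y)-\varepsilon W_1(y)-\frac{|x-y|^2}{2(1-t)}\Big\}.$$

*In each case the (sub)gradients converge wherever the limit is differentiable.*

Part (d) gives the optimal drift at infinity for every pair of Gaussian mixtures. Part (a) shows that the Brenier map between the measures of Example 3.2 is not Lipschitz.

One-sided information on the tails suffices for a one-sided conclusion. This yields the constant of [Caf00] and [CP23] at infinity, for an arbitrary sub-Gaussian target and with no convexity assumption.

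**Corollary 3.7.** *Let $\mu_0\in\mathcal P_2(\mathbb R^n)$ have a density at least $ce^{-|x|^2/(2s_0)}$, and let $\int e^{|y|^2/(2s)}\,\mathrm d\mu_1<\infty$ for all $s>s_1$. Then, for every $\varepsilon\ge0$,*

$$\limsup_{|x|\to\infty}\frac{2\Phi_0(x)}{|x|^2}\le\frac{\sqrt{s_0s_1+\varepsilon^2/4}-\varepsilon/2}{s_0}.$$

*Equality holds for $\mu_i=\mathcal N(0,s_i\,\mathrm{Id})$.*

We turn to Hessian bounds. A *Gaussian mixture* is a probability density of the form

$$\sum_{j=1}^Je^{-q_j},\qquad q_j(x)=\tfrac12x\cdot Q_jx-b_j\cdot x+c_j,$$

with $Q_j$ positive definite. The $j$-th component has covariance $Q_j^{-1}$ and mean $Q_j^{-1}b_j$.

**Definition 3.8.** The mixture is *dominated* if one of the matrices $Q_j$, say $Q$, satisfies $Q\le Q_j$ for all $j$ and

$$b_j\cdot e\le\max\{b_k\cdot e:\ Q_k=Q\}\qquad\text{whenever }(Q_j-Q)e=0.$$

Mixtures on the line are dominated, and so are mixtures with a common covariance. A centred mixture is dominated exactly when it has a largest covariance. For $n\ge2$, the absence of a largest covariance is a non-empty open condition on the parameters. The means matter as well: $\frac12\mathcal N(0,\mathrm{Id})+\frac12\mathcal N(e_1,\operatorname{diag}(1,\frac12))$ is not dominated.

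**Theorem 3.9 (Hessian bounds for Gaussian mixtures).** *Let $\mu_0,\mu_1$ be Gaussian mixtures and $\varepsilon>0$. The following are equivalent.*

*(i) Both mixtures are dominated.*

*(ii) $D^2\varphi_t$ and $D^2\psi_t$ are bounded on $[0,1]\times\mathbb R^n$.*

*(iii) $\nabla\psi_t$ and $\nabla\varphi_s$ are uniformly continuous for some $t\in[0,1[$ and some $s\in\,]0,1]$.*

*(iv) $\nabla\log\varrho_t$ is uniformly continuous for some $t\in\,]0,1[$.*

*If $\mu_0$ is dominated, for instance Gaussian, they are also equivalent to:*

*(v) $\nabla\psi_t$ is uniformly continuous for some $t\in[0,1[$.*

**Remark 3.10.** Take $\mu_0=\mu_1$ equal to the mixture of Example 3.2. The Brenier map is the identity. By symmetry $\nabla\varphi_{1-t}=\nabla\psi_t$, so the drift is not uniformly continuous for any $t<1$ and any $\varepsilon>0$. Thus entropic regularization can destroy global Lipschitz regularity, and the Hessian estimates [GNRT26, Lemmas 4.1–4.2] do not extend to general mixtures.

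The extra hypothesis for (v) cannot be dropped, since the forward drift vanishes when $\mu_1$ is the heat evolution of $\mu_0$. We do not classify Lipschitz Brenier maps between mixtures. ◆

## 4 Proofs

### 4.1 Technical results

For $\varepsilon>0$ put

$$\mathcal TU=\big((U+\varepsilon W_0)^*+\varepsilon W_1\big)^*.$$

This operator preserves order and commutes with the addition of constants.

**Lemma 4.1.** *For tail functions $W_0,W_1$ and $\varepsilon\ge0$ there is a unique max-plus pair. It depends continuously on $\varepsilon\in[0,\infty[$ for locally uniform convergence, and*

$$U_0(x)\le|x|\max\{|y|:\ W_1(y)\le W_0(x)\},\tag{4.1}$$

*with the symmetric bound for $U_1$.*

*Proof.* The bound (4.1) follows from condition 2, because $U_1,W_1\ge0$.

*Existence.* Suppose first that $\varepsilon>0$ and that both $W_i$ are superlinear. The functions $U^{(k)}=\mathcal T^k0$ are finite, convex and nonnegative, and they vanish at $0$. They increase with $k$, because $\mathcal T0\ge0$. Let $y$ attain the supremum defining $U^{(k+1)}(x)$. By Fenchel's inequality,

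$$U^{(k)}(x)\le U^{(k+1)}(x)\le U^{(k)}(x)+\varepsilon W_0(x)-\varepsilon W_1(y).$$

Hence $W_1(y)\le W_0(x)$, and $U^{(k+1)}$ satisfies (4.1). So $U^{(k)}$ converges locally uniformly to some $U_0$. By superlinearity the suprema are attained in locally uniformly bounded sets, and we may pass to the limit. This gives (2.4) with attained suprema.

In general, apply this to $W_i+\delta|\cdot|^2$ and $\varepsilon+\delta$. By (4.1), the resulting convex functions are locally bounded uniformly in $\delta\le1$. A subsequence therefore converges locally uniformly as $\delta\to0$. The points supplied by conditions 2 and 3 stay in compact sets, so the limit is a max-plus pair. Once uniqueness is known, the same compactness argument gives continuity in $\varepsilon$.

*Uniqueness.* Let $(U_0,U_1)$ and $(U_0',U_1')$ be two pairs. Fix $\lambda>1$ and put $\bar U_0=U_0'(\lambda\,\cdot)$, $\bar U_1=U_1'(\cdot/\lambda)$. Given $x$, choose $y$ by condition 2 for $(U_0,U_1)$. Then choose $x'$ by condition 3 for $(\bar U_0,\bar U_1)$. By Remark 2.2,

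$$\begin{aligned}U_0(x)+U_1(y)+\varepsilon W_1(y)&=x\cdot y\le\bar U_0(x)+\bar U_1(y)+\varepsilon W_1(y/\lambda),\\ \bar U_0(x')+\bar U_1(y)+\varepsilon W_0(\lambda x')&=x'\cdot y\le U_0(x')+U_1(y)+\varepsilon W_0(x').\end{aligned}$$

It follows that $(U_0-\bar U_0)(x)\le(U_0-\bar U_0)(x')$. Moreover,

$$\lambda^aW_0(x')\le W_0(\lambda x')\le W_1(y/\lambda)\le W_1(y)\le W_0(x).$$

Iterating, we obtain a sequence that tends to $0$ and along which $U_0-\bar U_0$ does not decrease. Thus $U_0\le\bar U_0$. Letting $\lambda\downarrow1$ and exchanging the two pairs gives $U_0=U_0'$. Then $U_1=U_1'$ by (2.4). ∎

**Lemma 4.2.** *If $W_0,W_1$ are convex tail functions, then $U_0^\varepsilon$ is given by (1.2).*

*Proof.* Let $\varepsilon>0$ and let $U$ be finite and convex. Since $W_1$ is finite, the conjugate of the sum defining $\mathcal TU$ is an attained infimal convolution:

$$\mathcal TU(x)=\min_{x'}\Big\{U(x')+\varepsilon W_0(x')+\varepsilon W_1^*\Big(\frac{x-x'}\varepsilon\Big)\Big\}.\tag{4.2}$$

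We iterate the identity $U_0^\varepsilon=\mathcal TU_0^\varepsilon$, noting that $W_1^*\ge0$. A sequence of finite action tends to $0$, so its action is at least $U_0^\varepsilon(x)$. The sequence of successive minimizers in (4.2) has action at most $U_0^\varepsilon(x)$, because $U_0^\varepsilon\ge0$. This proves the discrete formula.

Now let $\omega$ be a curve of finite action starting at $x$. Take $\varepsilon=T/N$ and $x_k=\omega(k\varepsilon)$. By (4.2) and Jensen's inequality,

$$U_0^\varepsilon(x)\le U_0^\varepsilon(\omega(T))+\varepsilon\sum_{k=1}^NW_0(x_k)+\int_0^TW_1^*(-\dot\omega)\,\mathrm dt.$$

Let $N\to\infty$, using Lemma 4.1, and then let $T\to\infty$ along times at which $\omega(T)\to0$. We find that $U_0^0(x)$ is at most the action of $\omega$.

Conversely, interpolate the optimal sequences linearly with time step $\varepsilon$. Their actions are bounded by (4.1), and $W_1^*$ is superlinear because $W_1$ is finite. Along a sequence $\varepsilon\to0$, the curves therefore converge locally uniformly and their derivatives converge weakly in $L^1_{\rm loc}$. By lower semicontinuity, the limit curve has action at most $\lim U_0^\varepsilon(x)=U_0^0(x)$. ∎

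The next result is the core of the paper. Its first step is close to the monotonicity argument used for growth bounds in [CF21].

**Proposition 4.3 (Comparison at infinity).** *Let $(U_0,U_1)$ be the max-plus pair for tail functions $W_0,W_1$ and $\varepsilon\ge0$. Let $\mu_0=\varrho_0\mathcal L^n$ and $\mu_1$ belong to $\mathcal P_2(\mathbb R^n)$. Assume that $\int e^{W_1}\mathrm d\mu_1<\infty$ and that, for some $\delta>0$ and all large $|x|$,*

$$\varrho_0\ge e^{-(1-\delta)W_0(x)}\qquad\text{a.e. on }B(x,1).$$

*Then $\Phi_0\le U_0+C$ and $\Phi_1\ge U_1-C$ on $\mathbb R^n$.*

*Proof.* Put $D=\Phi_0-U_0$ and $E=U_1-\Phi_1$. Both are bounded above on compact sets. For a point $x$ write

$$m=W_0(x),\qquad r=m^{-3-3/a},\qquad G=\{W_1\le m-1\}.$$

We fix a threshold $m_0\ge1$ large enough for the estimates below, and in Steps 1 and 2 we assume $m>m_0$. Then $|x|\le Cm^{1/a}$, and $|y|\le Cm^{1/a}$ for $y\in G$.

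Every ball $B\subset B(x,1)$ of radius at least $r$ satisfies

$$\mu_0(B)\ge\mathcal L^n(B)\,e^{-(1-\delta)m}\ge e^{-m}.\tag{4.3}$$

On the other hand,

$$\mu_1(G^c)\le e^{1-m}\int_{G^c}e^{W_1}\mathrm d\mu_1\le \tfrac12e^{-m}.$$

Hence, for every such ball,

$$\gamma^\varepsilon(B\times G)\ge\tfrac12\mu_0(B).\tag{4.4}$$

*Step 1: a rough Lipschitz bound.* By (4.4) there is $(x',y)\in B\times G$ with

$$\Phi_0(x')+\Phi_1(y)\le x'\cdot y+\varepsilon\log2.$$

Since $\Phi_1$ has an affine minorant, $\inf_B\Phi_0\le Cm^{2/a}$. By convexity, each $x_1\in B(x,1/2)$ lies on the boundary of a ball $B\subset B(x,1)$ of radius $1/4$ on which $\Phi_0\ge\Phi_0(x_1)$. Using also an affine minorant of $\Phi_0$, we get $|\Phi_0|\le Cm^{2/a}$ on $B(x,1/2)$. So $\Phi_0$ is $Cm^{2/a}$-Lipschitz on $B(x,1/4)$, and

$$|\Phi_0-\Phi_0(x)|\le Cm^{-3}\qquad\text{on }B\big(x,r(1+|x|)\big).\tag{4.5}$$

*Step 2: from $x$ to $y$.* We claim that there is $C_1$, independent of $x$, such that

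$$D(x)>C_1\quad\Longrightarrow\quad E(y)\ge D(x)-m^{-2}\ \text{ for some }y\in G.\tag{4.6}$$

Take $B=B((1-r)x,r)$. On $B$, convexity gives

$$U_0\le(1-r)U_0(x)+r\sup_{B(0,1)}U_0\le U_0(x)+Cr.$$

Together with (4.5), this shows that $D\ge d:=D(x)-m^{-2}$ on $B$.

If $\varepsilon=0$, (4.4) gives $(x',y)\in B\times G$ with $\Phi_0(x')+\Phi_1(y)=x'\cdot y\le U_0(x')+U_1(y)$. Hence $E(y)\ge d$.

If $\varepsilon>0$, condition 1 shows that the density of $\gamma^\varepsilon$ with respect to $\mu_0\otimes\mu_1$ is at most $e^{(E(y)-D(x'))/\varepsilon+W_1(y)}$. Thus (4.4) yields

$$\int_Ge^{(E-d)/\varepsilon}\,e^{W_1}\,\mathrm d\mu_1\ge\frac12.$$

Fix a compact set $K$ with $\int_{K^c}e^{W_1}\mathrm d\mu_1\le1/4$. If $C_1$ is large, $K$ contributes less than $1/4$ to the last integral. So $E>d$ somewhere in $G\setminus K$, which proves (4.6).

*Step 3: from $y$ to $x$.* Given any $y$, choose $x$ by condition 3. Then $m=W_0(x)\le W_1(y)$ and

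$$x\cdot y=U_0(x)+U_1(y)+\varepsilon m.$$

By condition 1, $y\cdot h\le(U_0+\varepsilon W_0)(x+h)$ for all $h$. If $m\le m_0$, this confines $y$ to a fixed compact set, and so $E(y)\le C_2$.

If $m>m_0$, we have

$$\Phi_1(y)\ge x\cdot y-\Phi_0(x)-m^{-2}-\varepsilon m.$$

For $\varepsilon=0$ this follows from Fenchel's inequality. For $\varepsilon>0$, restrict the integral in (2.1) to $B(x,r)$ and use (4.5), the lower bound on $\varrho_0$ and (4.3). By Jensen's inequality, the Lebesgue average of $e^{x'\cdot y/\varepsilon}$ on that ball is at least $e^{x\cdot y/\varepsilon}$. In both cases we obtain

$$E(y)\le D(x)+m^{-2}.\tag{4.7}$$

*Step 4: descent.* Let $C_3=\max\{C_1,C_2+1\}$. Suppose that $m=W_0(x)>m_0$ and $D(x)>C_3$. Steps 2 and 3 give a point $x'$, with $m'=W_0(x')$, such that

$$m_0<m'\le m-1,\qquad D(x)\le D(x')+m^{-2}+(m')^{-2}.$$

The level drops by at least $1$ each time. After finitely many repetitions we therefore reach a point where $D\le C_3$. Hence

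$$D(x)\le C_3+2\sum_{k\ge0}(m_0+k)^{-2}.$$

So $D$ is bounded above on $\mathbb R^n$. By Step 3, so is $E$. ∎

### 4.2 Proof of the main Theorem

*Proof of Theorem 3.5.* Existence and uniqueness are Lemma 4.1, and (b) is Lemma 4.2. We omit the superscript $\varepsilon$.

(a) We apply Proposition 4.3 to the tail functions $W_0(\lambda\,\cdot)$ and $W_1(\cdot/\lambda)$. The integrability condition holds because $W_1(y/\lambda)\le\lambda^{-a}W_1(y)$ and $V_1/W_1\to1$. The density condition holds because, by (3.1) and (2.3),

$$\sup_{B(x,1)}V_0\le(1+o(1))\,W_0(\sqrt\lambda\,x)\le(1+o(1))\,\lambda^{-a/2}\,W_0(\lambda x).$$

By Remark 2.2 we get $\Phi_0\le U_0(\lambda\,\cdot)+C_\lambda$ and $\Phi_1\ge U_1(\cdot/\lambda)-C_\lambda$. Exchanging the marginals gives the other two inequalities.

(c) By (4.1) and (2.4), $c|x|^2\le U_i(x)\le C|x|^2$.

Suppose first that $\varepsilon>0$. The matrix $\varepsilon D^2\Phi_i$ is the covariance of a uniformly log-concave measure, so it is bounded by the Brascamp–Lieb inequality. Hence the Hessian of $\Phi_i+\varepsilon W_i$ lies between two positive multiples of the identity. Comparing the integrals in (2.1) with Gaussian integrals gives

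$$|\Phi_{1-i}-(\Phi_i+\varepsilon W_i)^*|\le C.$$

Therefore $|\mathcal T^k\Phi_0-\Phi_0|\le Ck$ and $-C\le\Phi_0\le CU_0+C$.

Choose $q<1$ with $U_0\le q(U_0+\varepsilon W_0)$, and for $s\ge0$ put $s'=1+q(s-1)$. If $s\ge1$, then $sU_0+\varepsilon W_0\le s'(U_0+\varepsilon W_0)$, and (4.2) gives $\mathcal T(sU_0)\le s'U_0$. If $s\le1$, both inequalities are reversed. It follows that

$$|\Phi_0-U_0|\le Cq^kU_0+Ck\qquad\text{for all }k\ge1.$$

Taking $k$ of order $\log(2+|x|)$ gives the bound on $|\Phi_0-U_0|$.

Suppose now that $\varepsilon=0$. Caffarelli's theorem [Caf00], applied in both directions, gives $c\,\mathrm{Id}\le D^2\Phi_0\le C\,\mathrm{Id}$. The Monge–Ampère equation then yields

$$|W_1(\nabla\Phi_0)-W_0|\le C.\tag{4.8}$$

Let $T$ be a large multiple of $\log(2+|x|)$, and let $\omega$ be optimal in (1.2). Then $U_0(\omega(t))$ is the action remaining after time $t$, so its derivative is at most $-W_0(\omega)\le-cU_0(\omega)$. Hence $|\omega(T)|\le C$. By Fenchel's inequality and (4.8),

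$$\Phi_0(x)-\Phi_0(\omega(T))\le\int_0^T\big[W_1^*(-\dot\omega)+W_1(\nabla\Phi_0(\omega))\big]\mathrm dt\le U_0(x)+CT.$$

For the opposite bound, let $\omega$ solve $\dot\omega=-\nabla W_1(\nabla\Phi_0(\omega))$ with $\omega(0)=x$. Along this curve

$$-\frac{\mathrm d}{\mathrm dt}\Phi_0(\omega)\ge c|\nabla\Phi_0(\omega)|^2\ge c\,(\Phi_0(\omega)-\min\Phi_0),$$

so again $|\omega(T)|\le C$. Fenchel's inequality is now an equality, and (4.8) gives

$$U_0(x)\le U_0(\omega(T))+\int_0^T\big[W_0(\omega)+W_1^*(-\dot\omega)\big]\mathrm dt\le\Phi_0(x)+CT+C.$$

Finally, in both cases $D^2\Phi_0$ is bounded. For $p\in\partial U_0(x)$ we therefore have

$$(p-\nabla\Phi_0(x))\cdot h\le C|h|^2+C\log(2+|x|+|h|).$$

Maximizing over $|h|^2=\log(2+|x|)$ completes the proof. ∎

*Proof of Corollary 3.6.* The functions $\lambda^{-p}U_0^\varepsilon(\lambda x)$ and $\lambda^{-p}U_1^\varepsilon(\lambda^{\alpha/\beta}y)$ form a max-plus pair for $W_0,W_1$ with parameter

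$$\varepsilon\lambda^{\alpha-p}=\varepsilon\lambda^{\alpha(1-1/\alpha-1/\beta)}.$$

So (a) and (b) follow from Lemma 4.1 and Theorem 3.5(a), on letting the dilation factor in that theorem decrease to $1$. In case (b), uniqueness also shows that $U_0^\varepsilon$ and $U_1^\varepsilon$ are homogeneous.

In case (c), we have $0\le U_1^\varepsilon\le(\varepsilon W_0)^*=O(|y|^{\alpha/(\alpha-1)})=o(W_1)$. By (2.4), for every $\delta>0$,

$$((1+\delta)\varepsilon W_1)^*-C_\delta\le U_0^\varepsilon\le(\varepsilon W_1)^*.$$

The claim follows from homogeneity and Theorem 3.5(a).

For (d), case (b) with the marginals exchanged gives $\Phi_1+\varepsilon V_1=U_1^\varepsilon+\varepsilon W_1+o(|y|^2)$. The function $U_1^\varepsilon+\varepsilon W_1$ is continuous, 2-homogeneous and positive away from $0$. The Laplace principle then gives

$$\lambda^{-2}\Lambda_\theta(\lambda z)\to(U_1^\varepsilon+\varepsilon W_1+\theta|\cdot|^2/2)^*(z),$$

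which is (d) by (2.2).

Pointwise convergence of finite convex functions implies locally uniform convergence, and convergence of subgradients where the limit is differentiable. ∎

*Proof of Corollary 3.7.* Apply Proposition 4.3 and Example 3.1 with $W_0=|x|^2/(2s_0')$ and $W_1=|y|^2/(2s)$, where $s_0'<s_0$ and $s>s_1$. Then let $s_0'\uparrow s_0$ and $s\downarrow s_1$. ∎

### 4.3 Proof of the Theorem on Gaussian mixtures

The leading term does not see the means, so here we use the max-plus approximation with a logarithmic error. Write $\ell(s)=\log(2+s)$.

**Lemma 4.4.** *Let $M$ be the minimum of finitely many polynomials of degree at most two. If $\delta_h^2M\ge-C|h|^2$ everywhere, then $M$ is one of these polynomials.*

*Proof.* Discard polynomials until none is everywhere larger than or equal to another. If $P$ and $P'$ both attain the minimum at $x$, then

$$\delta_h^2M(x)\le h\cdot\nabla(P-P')(x)+C|h|^2,$$

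so $\nabla P(x)=\nabla P'(x)$.

For $P\ne P'$, the set $\{P=P',\ \nabla P=\nabla P'\}$ is empty or a proper affine subspace. It is not a hyperplane, since then $P-P'$ would be a multiple of the square of an affine function and would have a sign. The complement of the union of these sets is therefore connected and dense. On it exactly one polynomial attains the minimum, and this polynomial is locally the same, hence always the same. ∎

**Lemma 4.5.** *Let $e^{-V}=\sum_je^{-q_j}$ be a Gaussian mixture and $M=\min_jq_j$.*

*(a) If the mixture is dominated, then $\nabla V(x)-Qx$ and $D^2V$ are bounded.*

*(b) If $\delta_h^2M(x)\ge-C|h|^2-C\ell(|x|+|h|)$ for all $x,h$, then the mixture is dominated.*

*Proof.* (a) Put $R_j=Q_j-Q\ge0$ and $\sigma(x)=\max\{b_k\cdot x:R_k=0\}$. The function $b_j\cdot x-\sigma(x)$ is Lipschitz and is nonpositive on $\ker R_j$, so it is at most $C|R_jx|$. The weights $w_j=e^{V-q_j}$ thus satisfy

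$$w_j(x)\le C\exp\big(-c|R_jx|^2+C|R_jx|\big).$$

In particular $w_j(x)|R_jx|^2$ is bounded. The claim follows from

$$\nabla V-Qx=\sum_jw_j(R_jx-b_j),\qquad D^2V=\sum_jw_jQ_j-\operatorname{Cov}_w(R_jx-b_j).$$

(b) The limit of $\lambda^{-2}M(\lambda x)$ is $\frac12\min_jx\cdot Q_jx$, and it satisfies the hypothesis of Lemma 4.4. So one of the matrices, say $Q$, satisfies $R_j:=Q_j-Q\ge0$ for all $j$.

Put $\tilde M(x)=M(x)-\frac12x\cdot Qx$ and fix $e\in\mathbb R^n$. As $\lambda\to\infty$,

$$\lambda^{-1}\tilde M(\lambda e+\sqrt\lambda\,w)\to\min_{j:\,R_je=0}\Big\{\tfrac12w\cdot R_jw-b_j\cdot e\Big\}.$$

The logarithmic error disappears in this limit too. By Lemma 4.4, the limit is one of the polynomials in the minimum. It is bounded above by $-\max\{b_k\cdot e:R_k=0\}$, so it must equal this constant. Evaluating at $w=0$ gives the condition of Definition 3.8. ∎

*Proof of Theorem 3.9.* Dilations preserve domination, so we may take $\varepsilon=1$. Let $q_{i,j}$ be the quadratics of $\mu_i$, and let $\kappa>0$ be a lower bound for all their Hessians. Put

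$$M_i=\min_jq_{i,j},\qquad F_i=\Phi_i+M_i.$$

Inserting affine minorants in (2.1) shows that $\Phi_0,\Phi_1$ are smooth and grow at most quadratically. By convexity their gradients grow at most linearly.

*Step 1: (i) implies (ii).* This direction rests on a variance bound for log-Lipschitz perturbations of uniformly log-concave measures, a familiar tool; see [BP24], and [Con24] for related estimates on Schrödinger potentials.

Let $\mu_1$ be dominated. Let $Y$ have density proportional to $e^{-S}$, where

$$S(y)=\Phi_1(y)+V_1(y)+\theta|y|^2/2-z\cdot y.$$

By Lemma 4.5(a), $S$ is the sum of a function with Hessian at least $\kappa\,\mathrm{Id}$ and a fixed Lipschitz function. If $y_0$ minimizes the first summand, integration by parts gives

$$n=\mathbb E[(Y-y_0)\cdot\nabla S(Y)]\ge\kappa\,\mathbb E|Y-y_0|^2-C\,\mathbb E|Y-y_0|.$$

So $D^2\Lambda_\theta(z)=\operatorname{Cov}(Y)$ is bounded, uniformly in $z$ and $\theta\ge0$. In particular $D^2\Phi_0$ is bounded.

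If $\mu_0$ is dominated as well, then $D^2\Phi_1$ is bounded by symmetry. By Lemma 4.5(a), so is $D^2\psi_1$. For $t<1$, differentiating the heat convolution gives

$$D^2\psi_t=\mathbb E[D^2\psi_1(Y)]+\operatorname{Cov}(\nabla\psi_1(Y)),$$

with $Y$ as above for $\theta=t/(1-t)$ and $z=x/(1-t)$. This is uniformly bounded. The argument for $\varphi_t$ is symmetric.

Clearly (ii) implies (iii), (iv) and (v). For the converses, consider the property

$$\text{for some }\theta\ge0,\qquad\delta_h^2\Lambda_\theta\le C(1+|h|^2)\quad\text{for all }h,\tag{H$_1$}$$

and let (H$_0$) be the same property with the marginals exchanged. A function with uniformly continuous gradient has second differences at most $C(1+|h|^2)$. Hence (iii) implies (H$_0$) and (H$_1$). So does (iv), because $\varphi_t$ and $\psi_t$ are both semiconvex by (2.2). If $\mu_0$ is dominated, (H$_0$) holds by the variance bound above, and (v) gives (H$_1$). It remains to prove that (H$_0$) and (H$_1$) together imply (i).

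*Step 2: the Laplace approximation.* Fix $\theta\ge0$ and put

$$G_j=(\Phi_1+q_{1,j}+\theta|\cdot|^2/2)^*,\qquad G=\max_jG_j=(F_1+\theta|\cdot|^2/2)^*.$$

Each $\nabla G_j$ is $(\kappa+\theta)^{-1}$-Lipschitz. We have

$$|\Lambda_\theta(z)-G(z)|\le C\ell(|z|).\tag{4.9}$$

Indeed, $e^{\Lambda_\theta}$ is a sum of one integral for each component. By uniform convexity, the $j$-th integral is at most $Ce^{G_j(z)}$. It is at least $c(1+|z|)^{-n}e^{G_j(z)}$, as one sees by integrating over the ball of radius $(1+|z|)^{-1}$ around the maximum point $\nabla G_j(z)$. On that ball the exponent has gradient $O(1+|z|)$.

*Step 3: control of the minimizers.* We claim that (H$_1$) implies the following property: if $y$ and $y'$ minimize $F_1(\xi)-z\cdot\xi$ and $F_1(\xi)-z'\cdot\xi$ respectively, then

$$|y-y'|\le C|z-z'|+C\sqrt{\ell(|z|+|z'|)}.\tag{P$_1$}$$

Take $\theta$ from (H$_1$), and call $j$ *active* at $\zeta$ if $G_j(\zeta)=G(\zeta)$. The maximum points in the definition of $G(\zeta)$ are the vectors $\nabla G_j(\zeta)$ with $j$ active. If $j$ and $k$ are both active, then convexity, (4.9) and (H$_1$) give

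$$h\cdot(\nabla G_j-\nabla G_k)(\zeta)\le\delta_h^2G(\zeta)\le C|h|^2+C\ell(|\zeta|+|h|).$$

Taking $|h|^2=\ell(|\zeta|)$, we obtain

$$|\nabla G_j(\zeta)-\nabla G_k(\zeta)|\le C\sqrt{\ell(|\zeta|)}.$$

Now travel along a segment $[\zeta,\zeta']$. Keep an active index until the last point at which it is active. Unless that point is $\zeta'$, switch to an index that is active there and also further along. Such an index exists because there are finitely many indices and each is active on a closed set. No index is used twice. Thus, for $j$ active at $\zeta$ and $k$ active at $\zeta'$,

$$|\nabla G_j(\zeta)-\nabla G_k(\zeta')|\le\frac{|\zeta-\zeta'|}{\kappa+\theta}+C\sqrt{\ell(|\zeta|+|\zeta'|)}.\tag{4.10}$$

The point $y$ also minimizes $F_1(\xi)-z\cdot\xi+\theta|\xi-y|^2/2$. It is therefore a maximum point for $G$ at $\zeta=z+\theta y$, and likewise $y'$ at $\zeta'=z'+\theta y'$. Moreover $|y|\le C(1+|z|)$ and $|y'|\le C(1+|z'|)$. So (4.10) gives

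$$|y-y'|\le\frac{|z-z'|+\theta|y-y'|}{\kappa+\theta}+C\sqrt{\ell(|z|+|z'|)}.$$

Since $\theta/(\kappa+\theta)<1$, this proves (P$_1$). In the same way, (H$_0$) implies the corresponding property (P$_0$) of $F_0$.

*Step 4: conclusion.* Let $x_\pm$ be maximum points in the definition of $F_0^*(y\pm h)$. Then $\delta_h^2F_0^*(y)\le h\cdot(x_+-x_-)$. Use (P$_0$), and (4.9) with $\theta=0$ and the marginals exchanged. This gives

$$\delta_h^2\Phi_1(y)\le C|h|^2+C\ell(|y|+|h|).\tag{4.11}$$

The same bound holds for $F_1$, because $\delta_h^2M_1\le C|h|^2$.

We show next that $F_1$ is close to its convex envelope. Fix $y$ and $z\in\partial F_1^{**}(y)$. Since $F_1^{**}$ is convex with quadratic growth, $|z|\le C(1+|y|)$. Since $F_1$ is continuous and superlinear, $y$ is a convex combination of minimizers of $F_1(\xi)-z\cdot\xi$. Let $\bar y$ be one of them and put $k=y-\bar y$. Applying (P$_1$) with $z'=z$ gives $|k|^2\le C\ell(|y|)$.

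By minimality, $F_1(\bar y-k)\ge F_1(\bar y)-z\cdot k$. The bound (4.11) for $F_1$ then yields

$$F_1(y)\le F_1(\bar y)+z\cdot k+\delta_k^2F_1(\bar y)\le F_1^{**}(y)+C\ell(|y|).$$

As $F_1\ge F_1^{**}$ everywhere, it follows that $\delta_h^2F_1(y)\ge-C\ell(|y|)$ for all $y,h$. Subtracting (4.11), we find

$$\delta_h^2M_1(y)\ge-C|h|^2-C\ell(|y|+|h|).$$

By Lemma 4.5(b), $\mu_1$ is dominated. By symmetry, so is $\mu_0$. ∎
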